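\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\range}{range}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Dimension-free smoothed analysis and a quadratic error bound\\ for low-rank semidefinite programs in penalty form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Burer--Monteiro approach replaces the $n\times n$ variable of a semidefinite program (SDP) with $m$ constraints by a factor with $k$ columns. Bhojanapalli, Boumal, Jain and Netrapalli proved that, after a dense Gaussian perturbation of the cost, $\eps$-approximate second-order points of the quadratic penalty formulation are $O(\sqrt\eps)$-suboptimal. We improve the error to $O(\eps^2)$, which is the optimal order, and we remove $n$ from the bounds. The result holds for every dual feasible SDP, with inverse-polynomial tolerances, once $k(k+1)/2\ge(1+\alpha)m$ for a fixed $\alpha>0$. It uses a negative Wishart perturbation of rank $O(\sqrt m)$, placed on a subspace determined by the constraints. This rank is optimal up to a constant, and dense Gaussian noise admits no such dimension-free guarantee. As a consequence, local search reaches accuracy $\varepsilon$ on the perturbed problem in a number of steps that is linear in $\log(1/\varepsilon)$.
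\end{abstract}

\section{Introduction}

Many relaxations in learning and combinatorial optimization are SDPs of the form
\begin{equation}\label{eq:sdp}
\min_{X\succeq0}\ \ip CX\quad\text{subject to}\quad \A(X)=b,
\end{equation}
where $\A(X)_i=\ip{A_i}X$ and $C,A_1,\dots,A_m$ are symmetric of size $n$. For large $n$, even storing $X$ is expensive. Burer and Monteiro~\cite{BM} proposed to optimize over a factor $U\in\R^{n\times k}$ of $X=UU^T$. Moving the constraints into a quadratic penalty and adding a small perturbation $G$ to the cost leads to the functions
\begin{equation}\label{eq:pen}
F(X)=\ip CX+\mu\|\A(X)-b\|^2,\qquad F_G(X)=F(X)+\ip GX,\qquad L_G(U)=F_G(UU^T).
\end{equation}
The last one is not convex. Local methods return a point where its gradient has norm at most $\eps$ and its Hessian is at least $-\eta I$. The question is how far such a point can be from optimal.

The main theorem of Bhojanapalli, Boumal, Jain and Netrapalli~\cite{BBJN} answers this for compact SDPs and a dense Gaussian $G$. Suppose that $k$ exceeds $\sqrt m$ by a logarithmic factor, that $\eta=\gamma\sqrt\eps$, and that $\eps$ is below a threshold which decreases with $n$. Then, with high probability, all such points satisfy
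\begin{equation}\label{eq:old}
F_G(UU^T)-F_G(X^*)\le\gamma\sqrt\eps\,\Tr X^*+\tfrac12\eps\|U\|_F,
\end{equation}
where $X^*$ minimizes $F_G$ over $X\succeq0$. Cifuentes and Moitra~\cite{CM} later obtained smoothed guarantees at nearly the optimal rank. Their error bound is again linear in $\eta$, their thresholds again decrease with $n$, and their perturbation has $n(n+1)/2$ random entries.

This paper keeps the rank of~\cite{CM} and improves on these three points.

\subsection{Main results}

\begin{itemize}
\item Let $k(k+1)/2\ge(1+\alpha)m$. We construct a random $G$ of any prescribed norm such that, with high probability, the minimizer $X^*$ is unique and
\[
F_G(UU^T)-F_G(X^*)\le K\eps^2,\qquad\|UU^T-X^*\|_F\le K\eps
\]
whenever $\eps$ and $\eta$ are below inverse-polynomial thresholds. The constant $K$ is polynomial in $m$ and in the scale of the problem. Neither $K$ nor the thresholds depend on $n$, and compactness is not required. See Theorem~\ref{thm:main}.
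\item The same conclusion holds for the dense Gaussian model of~\cite{BBJN}, with bounds polynomial in $n$ (Corollary~\ref{cor:dense}). In that model, dependence on $n$ is unavoidable (Proposition~\ref{prop:dense}).
\item Apart from scalar shifts, $G$ is a negative Wishart matrix of rank $p$. We determine the trade-off between $p$ and $k$ up to a constant. For $k\ge2\sqrt m$, the condition $pk\ge9m$ rules out suboptimal second-order points (Theorem~\ref{thm:near}), while $pk\ge m/8$ does not (Theorem~\ref{thm:bad}).
\end{itemize}

\subsection{Prior work}

\noindent\textbf{Landscape guarantees:}
A compact SDP has a solution of rank $r$ with $r(r+1)/2\le m$~\cite{Bar,Pat}. Boumal, Voroninski and Bandeira~\cite{BVB} showed that, above this rank, exact second-order points of smooth SDPs are optimal for almost every cost. The rank is essentially necessary~\cite{WW}, and some costs must be excluded~\cite{BBJN,OSV}. Approximate points were treated by smoothed analysis in~\cite{BBJN} for the penalty form and in~\cite{PJB} for smooth SDPs. The strongest general result of this kind that we know is~\cite{CM}, which was extended to products of cones in~\cite{LLGY}. The analyses in~\cite{PJB,CM,LLGY} handle equality constraints directly, whereas we stay with the penalty form. All of them show that approximate \emph{first-order} points are nearly rank deficient. This fails for perturbations of low rank, so we must use the Hessian at that stage too. We take from~\cite{BBJN} the covering argument over the residues and the passage from rank deficiency to near optimality.

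\medskip\noindent\textbf{Local error bounds:}
Extra columns can make gradient descent sublinear~\cite{ZFZ}. Ding~\cite{Ding} shows that strict complementarity is exactly the condition under which quadratic growth survives overparameterization. Strict complementarity and quadratic growth hold generically~\cite{AHO,BDL}. These statements are local or qualitative, and they do not give polynomial constants. For linear programs under dense noise, quantitative versions are due to Spielman and Teng~\cite{ST}. We prove such bounds for penalized SDPs under noise that is far from having a density on the space of costs.

\medskip\noindent\textbf{Structured perturbations:}
D'Aspremont and El Karoui~\cite{AE} used rank-one Gaussian perturbations to open a gap at the edge of a spectrum. Lemma~\ref{lem:cluster} exploits the same effect, with a failure probability small enough for a union bound. Low-rank and other inexpensive perturbations were studied for the condition number of a single matrix in~\cite{SS,CDDR}.

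\subsection*{Notation}

We write $\|\cdot\|$ for Euclidean and operator norms. In particular, $\|\A\|$ is the norm of $\A\neq0$ from the Frobenius norm to the Euclidean norm, as in~\cite{BBJN}. Singular values $\sigma_i(\cdot)$ are in decreasing order, $M^+$ is the pseudoinverse, and $\tau(k)=k(k+1)/2$. We call $U$ an \emph{$(\eps,\eta)$-SOSP} if $\|\nabla L_G(U)\|_F\le\eps$ and $\nabla^2L_G(U)\succeq-\eta I$. Minimizers of $F_G$ are always taken over $X\succeq0$, and $\gap(X)=F_G(X)-\min F_G$. At a minimizer $X^*$, the matrix $S^*=\nabla F_G(X^*)$ satisfies $S^*\succeq0$ and $S^*X^*=0$.

\section{A perturbation adapted to the constraints}\label{sec:model}

We make one assumption on the data.

\begin{assumption}\label{ass}
There is a finite $\Delta$ such that $F(X)\ge F(0)-\Delta$ for all $X\succeq0$.
\end{assumption}

If the dual of~\eqref{eq:sdp} has a feasible point $y_0$, meaning $C\succeq\A^*(y_0)$, then completing a square shows that $\Delta=\mu\|b-y_0/(2\mu)\|^2$ is valid. This covers both classes treated in~\cite{BBJN}: compact feasible sets and positive definite costs.

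\begin{definition}[The perturbation]\label{def}
Fix $\sigma>0$, $\delta\in(0,1)$ and an integer $p\ge2$. Put
\[
\ell=2\mu\|\A\|^2,\qquad R=1+2\ell\Delta/\sigma^2,
\]
and fix an integer $d$ with $\min\{n,32mR^2\}\le d\le n$. Let the columns of $\Phi\in\R^{n\times d}$ be $d$ leading orthonormal eigenvectors of $\sum_iA_i^2$; if $d=n$, take $\Phi=I$. Let $w\in\R$ and the entries of $W\in\R^{d\times p}$ be independent $\mathcal N(0,s^2)$ variables, where $1/s=2\big(\sqrt d+\sqrt p+\sqrt{2\log(15/\delta)}\big)$. Set
\[
G=\sigma\left[2I_n+\Phi(wI_d-WW^T)\Phi^T\right],\qquad\kappa=dmpR/\delta .
\]
\end{definition}

All our bounds are powers of $\kappa$. With the smallest allowed $d$, we have $\kappa\le33m^2pR^3/\delta$, whatever $n$ is. With $d=n$, no eigenvectors are needed and $G$ is described by $np+1$ numbers. The two choices coincide when $n\le32mR^2$.

Write $\omega=(w,W)\in\R^N$, where $N=dp+1$, and let
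\[
\Omega=\{\omega:|w|<\tfrac12,\ \|W\|<\tfrac12\}.
\]
The Gaussian bounds $\Pr[\|W\|\ge s(\sqrt d+\sqrt p+t)]\le e^{-t^2/2}$ (see~\cite{Ver}) and $\Pr[|w|\ge st]\le2e^{-t^2/2}$ give $\Pr[\Omega]\ge1-\delta/5$. On $\Omega$ we have $\sigma I\preceq G\preceq3\sigma I$.

\medskip\noindent\textbf{Normalization.}
Measure $X$ in units of $\sigma/\ell$ and the objective in units of $\sigma^2/\ell$. Subtract $F(0)$, absorb the linear part of the penalty into $C$, and rescale $\A$. This reduces the problem to
\begin{equation}\label{eq:norm}
\sigma=1,\qquad\|\A\|=1,\qquad F(X)=\ip CX+\tfrac12\|\A(X)\|^2\ge-\Delta,\qquad R=1+2\Delta,
\end{equation}
without changing $R$, $\Phi$ or $\kappa$. The gradient of $L_G$ is then measured in units of $\sqrt{\sigma^3/\ell}$, and its Hessian in units of $\sigma$. \emph{All lemmas and Theorem~\ref{thm:near} are stated under~\eqref{eq:norm}.}

We write $x\lesssim y$ if $x\le\kappa^cy$ for an absolute constant $c$. Since $\kappa\ge2$, absolute constants are $\lesssim1$. So are $N$, $1/s$ and $1/\zeta$, where
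\[
\zeta=(32mR^2)^{-1/2}.
\]
The first lemma explains the choice of $\Phi$: it sees every direction along which the gradient of $F_G$ is small or negative.

\begin{lemma}\label{lem:vis}
Suppose $G\succeq I$.
\begin{enumerate}
\item[(a)] $F_G$ has a minimizer. We have $\Tr X\le R$ if $X\succeq0$ and $\gap(X)\le1$, and also if $X=UU^T$ with $\|\nabla L_G(U)\|_F\le1$.
\item[(b)] Let $S=C+\A^*(y)+G$ with $\|y\|\le R$. If $x^TSx\le\frac12\|x\|^2$, then $\|\Phi^Tx\|\ge\zeta\|x\|$.
\end{enumerate}
\end{lemma}

Part (b) applies to $S=\nabla F_G(X)$ whenever $X\succeq0$ and $\Tr X\le R$. The proofs for this section and the next are in Appendix~\ref{app:near}.

\section{Second-order points typically are near optimal}\label{sec:near}

We use the Hessian in two ways. The eigenvalue count below adapts an argument of~\cite{BVB}, and the bound on the gap is essentially Lemma~3 of~\cite{BBJN}.

\begin{lemma}\label{lem:sosp}
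Let $G\succeq I$ and let $U$ be an $(\eps,\eta)$-SOSP with $\eps\le1$. Then $\nabla F_G(UU^T)$ has at most $\lfloor m/k\rfloor$ eigenvalues below $-\eta/2$, and
\[
\gap(UU^T)\le\tfrac R2\left(\eps+\eta+4\sigma_k(U)^2\right).
\]
\end{lemma}

If $\sigma_k(U)$ is not small, the gradient of $F_G$ has $k$ eigenvalues near zero. By the lemma, they lie near the bottom of the spectrum. A negative perturbation of low rank can separate eigenvalues in that position.

Put $\nu=\lfloor m/k\rfloor$. Call a symmetric matrix \emph{$\theta$-clustered} if it has at most $\nu$ eigenvalues below $-\theta$ and at least $k$ eigenvalues in $[-\theta,\theta]$. Assume $p\ge\nu+2$, and define
\begin{equation}\label{eq:chi}
a=\min\{k,\,p-\nu-1\},\qquad\chi=\lfloor k/a\rfloor\,\tau(a)\ \ge\ k(a+1)/4 .
\end{equation}

\begin{lemma}\label{lem:cluster}
For every fixed symmetric $M$ of size $d$ and every $\theta>0$,
\[
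\Pr[\,M-WW^T\text{ is $\theta$-clustered}\,]\le\left(6d^5\theta/s^2\right)^\chi .
\]
\end{lemma}

When $a=k$, the exponent is $\tau(k)$, the same as for dense noise. Covering the possible residues gives the following.

\begin{theorem}\label{thm:near}
Let $\alpha\in(0,1]$, $p\ge\nu+2$ and $\chi\ge(1+\alpha)m$. There is $\theta\ge\kappa^{-c/\alpha}$, with $c$ an absolute constant, such that the following holds with probability at least $1-2\delta/5$. We have $\omega\in\Omega$, every minimizer of $F_G$ has rank less than $k$, and every $(\eps,\eta)$-SOSP with $\eps\le1$ and $\eta\le2\theta$ satisfies
\[
\gap(UU^T)\le\tfrac R2\left(\eps+\eta+\eps^2/\theta^2\right).
\]
\end{theorem}

The hypotheses hold in two useful cases.
\begin{enumerate}
\item[(i)] $\tau(k)\ge(1+\alpha)m$ and $p=2k$. Here $k\ge2$ and $\nu\le k/2$, so $a=k$ and $\chi=\tau(k)$.
\item[(ii)] $k\ge2\sqrt m$ and $pk\ge9m$, with $\alpha=1$. Here $p-\nu\ge\max\{2,8m/k\}$. Either $a=k$ or $a+1\ge8m/k$, and in both cases $\chi\ge2m$.
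\end{enumerate}

\section{Other perturbations can leave suboptimal second-order points}\label{sec:bad}

Case (ii) is sharp up to a constant. Take integers $p\ge1$ and $q\ge5$, and let $k=pq$. Split the coordinates into blocks $B_1,\dots,B_q$ of size $2p$, with union $B$, and one more block $E$ of size $p+1$. Consider the weighted matrix completion problem
\begin{equation}\label{eq:bad}
F(X)=\sum_{i=1}^q\|X_{B_iB_i}-I\|_F^2+\|X_{EE}-I\|_F^2+8\|X_{BE}\|_F^2 .
\end{equation}
It has the form~\eqref{eq:pen} with $C=0$, $\mu=1$ and $m=k(4p+3)+\tau(p+1)\le8pk$. Note that $F(I)=0$.

\begin{theorem}\label{thm:bad}
For problem~\eqref{eq:bad}, let $G=tI-WW^T\succeq0$, with any $W\in\R^{n\times p}$ and $t\le1/(100n)$. Then $L_G$ has a $(0,0)$-SOSP $U\in\R^{n\times k}$ with $\gap(UU^T)\ge0.99$.
\end{theorem}

For $q=32$ we have $\tau(k)\ge2m$. So in case (i) the value $p=2k$ cannot be replaced by $k/32$.

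Dense noise has a different defect. Fix one instance of~\eqref{eq:bad}, and enlarge it to size $n$ by adding unconstrained coordinates, with cost $C=0\oplus nI$. The quantities $m,k,\ell,\Delta$ do not change.

\begin{proposition}\label{prop:dense}
Fix $\sigma,\eps,\eta>0$. Let $G$ be symmetric with independent $\mathcal N(0,\sigma^2/n)$ entries on and above the diagonal, so that $\|G\|$ is of order $\sigma$. With probability tending to one as $n\to\infty$, the enlarged problem has an $(\eps,\eta)$-SOSP with gap at least $1/2$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:bad}.

\section{Approximate second-order points: a quadratic error bound}\label{sec:quad}

Theorem~\ref{thm:near} places every approximate SOSP in a low sublevel set. We now show that $L_G$ is well conditioned there. Throughout this section we are in case (i). The proofs are in Appendix~\ref{app:quad}.

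The optimal value is a concave function of $\omega$, although $G$ is not linear in $\omega$. A Lipschitz concave function has moderate curvature at a typical Gaussian point. We show that a small positive eigenvalue of $X^*$, or a nearly flat direction of $F_G$, would contradict this.

\begin{lemma}\label{lem:primal}
Outside an event of probability at most $2\delta/5$, the following holds. Suppose $\omega\in\Omega$ and $X^*$ is a minimizer of rank $r\le p$, and put $Y^*=\Phi^TX^*\Phi$. Then $Y^*$ has rank $r$, we have $\sigma_r(Y^*W)\gtrsim1$ if $r\ge1$, and
\begin{equation}\label{eq:growth}
\|X-X^*\|_F^2\lesssim\gap(X)\qquad\text{for all }X\succeq0\text{ with }\Tr X\le R .
\end{equation}
\end{lemma}

Let $\mathcal G\subset\Omega$ be a Borel set of probability at least $1-4\delta/5$ on which the conclusions of Theorem~\ref{thm:near} and Lemma~\ref{lem:primal} hold. On $\mathcal G$ the minimizer is unique. The scalar $w$ also provides strict complementarity, with a margin.

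\begin{lemma}\label{lem:dual}
There is $\beta\gtrsim1$ such that, with probability at most $\delta/5$, we have $\omega\in\mathcal G$ and the restriction of $S^*$ to $\ker X^*$ has an eigenvalue at most $\beta$.
\end{lemma}

The last ingredient is deterministic. It is a quantitative form of the known link between strict complementarity and local error bounds~\cite{Ding}.

\begin{lemma}\label{lem:pl}
Let $G\succeq I$ and $\beta\in(0,1]$, and let $X^*$ be a minimizer of rank at most $k$. Suppose that the nonzero eigenvalues of $X^*$, and the eigenvalues of $S^*$ on $\ker X^*$, are at least $\beta$. Suppose also that $\gap(X)\ge\beta\|X-X^*\|_F^2$ for all $X\succeq0$ with $\Tr X\le R$. Then every $U\in\R^{n\times k}$ with $\gap(UU^T)\le\beta^5/16$ satisfies
\[
\gap(UU^T)\le8\beta^{-2}\|\nabla L_G(U)\|_F^2 .
\]
\end{lemma}

Together these give the main theorem, which we state in the original units.

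\begin{theorem}[Global optimality with quadratic error]\label{thm:main}
There is an absolute constant $c$ with the following property. Let Assumption~\ref{ass} hold, let $\alpha\in(0,1]$, and suppose
\[
k(k+1)/2\ge(1+\alpha)m .
\]
Draw $G$ as in Definition~\ref{def}, with $p=2k$. With probability at least $1-\delta$, we have $\sigma I\preceq G\preceq3\sigma I$ and:
\begin{enumerate}
\item[(a)] $F_G$ has a unique minimizer $X^*$, and its rank is less than $k$.
\item[(b)] Every $(\eps,\eta)$-SOSP $U$ with $\eps\le\kappa^{-c/\alpha}\sqrt{\sigma^3/\ell}$ and $\eta\le\kappa^{-c/\alpha}\sigma$ satisfies
\[
F_G(UU^T)-F_G(X^*)\le\frac{\kappa^c}{\sigma}\|\nabla L_G(U)\|_F^2,\qquad
\|UU^T-X^*\|_F\le\frac{\kappa^c}{\sqrt{\sigma\ell}}\|\nabla L_G(U)\|_F .
\]
\item[(c)] Both inequalities also hold at every $U'$ with $L_G(U')\le L_G(U)$, for $U$ as in (b).
\end{enumerate}
\end{theorem}

For the smallest admissible $k$ and $d$, the parameter $\kappa$ is bounded by a polynomial in $m$, $1/\delta$ and $\ell\Delta/\sigma^2$. Unlike in~\eqref{eq:old}, the Hessian tolerance does not enter the error, so it need not shrink with the target accuracy. The exponent $2$ cannot be improved: a single gradient step lowers $L_G$ by a constant multiple of $\|\nabla L_G\|_F^2$.

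A small copy of $G$ can be hidden inside dense Gaussian noise. The theorem therefore also applies to the model of~\cite{BBJN}.

\begin{corollary}\label{cor:dense}
Let $G_0$ be symmetric with independent $\mathcal N(0,\sigma_G^2)$ entries on and above the diagonal. Suppose that, with probability at least $1-\delta$, the function $F_{G_0}$ satisfies Assumption~\ref{ass} with a given $\Delta$. Let $\tau(k)\ge(1+\alpha)m$, and define $\kappa$ with $p=2k$ and $\sigma=\delta\sigma_G/(3\sqrt n)$. Then (a)--(c) hold for $F_{G_0}$ and $L_{G_0}$ with probability at least $1-3\delta$.
\end{corollary}

In the compact setting of~\cite{BBJN}, one of the constraints is $\ip{A_0}X=b_0$ with $A_0\succ0$. If $\|C+G_0\|\le g\lambda_{\min}(A_0)$, then $\Delta=\mu\|b\|^2+gb_0+g^2/(4\mu)$ is valid. So the corollary replaces $\sqrt\eps$ by $\eps^2$ in~\eqref{eq:old}, at polynomial cost in the other parameters.

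\section{Applications}

\subsection{Max-Cut}

Here $\A(X)$ is the diagonal of $X$, so $m=d=n$, and $k\approx\sqrt{2(1+\alpha)n}$ suffices. The dual point $y_0=-\|C\|\mathbf 1$ gives $\Delta=\mu n(1+\|C\|/(2\mu))^2$. For a graph with $e$ edges, a gradient of $L_G$ takes $O(ek+nk^2)$ operations and $O(e+n^{3/2})$ memory. With a dense perturbation, the product $GU$ alone takes order $n^2k$ operations and $G$ takes order $n^2$ memory.

\subsection{Quadratic measurements}

Let $C\succeq0$ and $A_i=a_ia_i^T$ with $\|a_i\|\le1$, as in trace-regularized phase retrieval or regression with a quadratic network. Then $\|\A\|^2\le m$ and $\Delta=\mu\|b\|^2$. The bounds of Theorem~\ref{thm:main} are polynomial in $m$, $1/\delta$ and $\mu\|b\|/\sigma$. They hold for arbitrary vectors $a_i$ in any dimension.

\section{Gradient descent}\label{sec:gd}

Consider the following method, started at $U=0$. Take a gradient step whenever the gradient exceeds the threshold of Theorem~\ref{thm:main}. Otherwise, if the Hessian violates its threshold, step along a direction of negative curvature. Once both thresholds have been met, take only gradient steps. The step sizes are given in Appendix~\ref{app:gd}.

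\begin{corollary}\label{cor:gd}
Let $\Lambda=2\|C-2\mu\A^*(b)\|/\sigma+30R$. On the event of Theorem~\ref{thm:main}, for every $\varepsilon\in(0,1)$, the method reaches $\gap(UU^T)\le\varepsilon\sigma^2/\ell$ within
\[
\Lambda\left(\kappa^{O(1/\alpha)}+\kappa^{O(1)}\log(1/\varepsilon)\right)
\]
steps.
\end{corollary}

The corresponding count in~\cite{BBJN} is polynomial in $1/\varepsilon$. To compare with the unperturbed problem, note that $0\preceq G\preceq3\sigma I$ gives $F(UU^T)\le F(X)+3\sigma\Tr X+\gap(UU^T)$ for every $X\succeq0$.

\section{Conclusions and perspectives}

After a small structured perturbation, the factored penalty problem has a quantitative strict saddle property. A point with small gradient either has substantial negative curvature or satisfies a quadratic error bound. This holds at nearly the smallest possible rank, with constants free of $n$.

There are several limitations. The exponent $c$ is large, and we have not optimized it. When $n$ is comparable to $m$, our thresholds are smaller than the explicit one in~\cite{BBJN}. Independence of $n$ is relative to $\|\A\|$ and $\Delta$, which may themselves grow with $n$; for example, a trace constraint forces $\|\A\|\ge\sqrt n$. Taking $\alpha=1/m$ covers every $k$ with $\tau(k)>m$ and keeps the error constant polynomial, but the thresholds then become exponentially small. Finally, the logarithmic rate concerns the perturbed penalty problem, since $\kappa$ is polynomial in $\mu$ and $1/\sigma$.

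It would be interesting to know whether a dimension-free theorem holds when only the operator norms of the $A_i$ are bounded.

\appendix

\section{Proofs for Sections~\ref{sec:model} and~\ref{sec:near}}\label{app:near}

Under~\eqref{eq:norm}, with $S=\nabla F_G(UU^T)$, we have
\begin{equation}\label{eq:der}
\nabla L_G(U)=2SU,\qquad\tfrac12\nabla^2L_G(U)[Z,Z]=\ip S{ZZ^T}+\tfrac12\|\A(UZ^T+ZU^T)\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:vis}]
(a) We have $F_G(X)\ge\Tr X-\Delta$ and $F_G(0)=0$. So minimizers exist, and $\gap(X)\le1$ implies $\Tr X\le\Delta+1$. Now let $X=UU^T$ with $\|\nabla L_G(U)\|_F\le1$. By convexity,
\[
\|U\|_F^2-\Delta\le F_G(X)\le\ip{\nabla F_G(X)}X\le\tfrac12\|U\|_F\le\tfrac12\|U\|_F^2+\tfrac18 .
\]
Hence $\Tr X\le2\Delta+\frac14\le R$.

(b) The claim is trivial if $d=n$, so assume $d\ge32mR^2$. Let $\|x\|=1$ and $h=\|\A(xx^T)\|$. Since $F(txx^T)\ge-\Delta$ for all $t\ge0$, we have $x^TCx\ge-\sqrt{2\Delta}\,h\ge-Rh$. Thus $\frac12\ge x^TSx\ge1-2Rh$, and $h\ge1/(4R)$. The matrix $\Sigma=\sum_iA_i^2$ has trace at most $m$, because $\|A_i\|_F\le\|\A\|=1$. Its eigenvalues beyond the $d$th are therefore at most $m/d$, and
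\[
\frac1{16R^2}\le\sum_i(x^TA_ix)^2\le x^T\Sigma x\le m\|\Phi^Tx\|^2+\frac md\le m\|\Phi^Tx\|^2+\frac1{32R^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sosp}]
Suppose $S$ has $j>m/k$ eigenvalues below $-\eta/2$. The matrices $Z$ with columns in the span of the corresponding eigenvectors form a space of dimension $jk>m$. Some nonzero such $Z$ satisfies $\A(UZ^T+ZU^T)=0$. By~\eqref{eq:der}, this contradicts $\nabla^2L_G(U)\succeq-\eta I$.

Next take $Z=xz^T$ with unit vectors $x,z$ and $\|Uz\|=\sigma_k(U)$. Then~\eqref{eq:der} gives $x^TSx\ge-\eta/2-2\sigma_k(U)^2$. By convexity and Lemma~\ref{lem:vis}(a),
\[
\gap(UU^T)\le\ip S{UU^T}-\ip S{X^*}\le\tfrac12\eps\sqrt R+R\left(\eta/2+2\sigma_k(U)^2\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
Let $S=M-WW^T$ and $h=2d\theta$. We first show that a cluster produces a small Schur complement. We then bound the probability of that event.

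\emph{Step 1.} Suppose $S$ is $\theta$-clustered. Following the maximal-minor argument of~\cite{MP}, choose $J\subset\{1,\dots,d\}$ to maximize $h^{-|J|}|\det S_{JJ}|$, where the empty determinant is $1$. Then $S_{JJ}$ is invertible. Let $H$ be the complement of $J$, and let
\[
T=S_{HH}-S_{HJ}S_{JJ}^{-1}S_{JH}.
\]
The principal minor of $T$ on a set $K\subset H$ equals $\det S_{J\cup K,J\cup K}/\det S_{JJ}$, so it has absolute value at most $h^{|K|}$. The principal minor of $S_{JJ}^{-1}$ on $K\subset J$ equals $\det S_{J\setminus K,J\setminus K}/\det S_{JJ}$, so it has absolute value at most $h^{-|K|}$. Taking $|K|\le2$ shows that
\begin{equation}\label{eq:small}
|T_{ij}|\le\sqrt2\,h\quad\text{for all }i,j,
\end{equation}
and that the entries of $S_{JJ}^{-1}$ are at most $\sqrt2/h$ in absolute value. Hence $\|S_{JJ}^{-1}\|\le\sqrt2d/h<1/\theta$.

This has two consequences. First, $S_{JJ}$ has no eigenvalue in $[-\theta,\theta]$. By interlacing, it has at most $\nu$ negative eigenvalues. Second, $|H|\ge k$. To see this, add $tI$ to the block $S_{HH}$, with $t>0$ small, to obtain an invertible matrix $S_t$. Then $\sigma_k(S_t^{-1})\ge1/(\theta+t)>\|S_{JJ}^{-1}\|$. By the block inverse formula, $S_t^{-1}$ differs from $0\oplus S_{JJ}^{-1}$ by a matrix of rank at most $|H|$. This forces $|H|\ge k$.

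\emph{Step 2.} Fix a partition $(H,J)$ with $|H|\ge k$, and condition on the rows $W_J$. This determines $S_{JJ}$. Suppose it is invertible with at most $\nu$ negative eigenvalues. Expanding the Schur complement gives
\[
T=T_0+BW_H^T+W_HB^T-W_H\Gamma W_H^T,\qquad\Gamma=I_p+W_J^TS_{JJ}^{-1}W_J,
\]
where $T_0$ and $B$ do not depend on $W_H$. The matrix $\Gamma-I$ has at most $\nu$ negative eigenvalues. So $\Gamma$ has at least $p-\nu\ge a+1$ eigenvalues that are at least $1$.

Rotate the columns of $W_H$, which preserves its law, so that $\Gamma=\Gamma'\oplus\Gamma''$ with $\Gamma'\succeq I_{a+1}$. Condition on the columns that belong to $\Gamma''$. Completing the square gives $T=T_1-ZZ^T$, where $T_1$ is fixed and the rows of $Z\in\R^{|H|\times(a+1)}$ are independent Gaussian vectors with covariance $s^2\Gamma'$. Any $a$ of these rows form a matrix $Z_K$ whose density is at most $(2\pi s^2)^{-\tau(a)}$.

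By the Wishart change of variables~\cite[Chapters~2--3]{Mui}, the map $Z_K\mapsto Z_KZ_K^T$ sends Lebesgue measure on $\R^{a\times(a+1)}$ to $\pi^{\tau(a)}/\gamma_a$ times Lebesgue measure on the upper-triangular entries of positive definite matrices. Here
\[
\gamma_a=\pi^{a(a-1)/4}\prod_{i=2}^{a+1}\mathrm{Gamma}(i/2)\ge1 .
\]
So $T_{KK}$ has density at most $(2s^2)^{-\tau(a)}$. It satisfies~\eqref{eq:small} with probability at most $(\sqrt2h/s^2)^{\tau(a)}\le(3d\theta/s^2)^{\tau(a)}$.

Put $j=\lfloor|H|/k\rfloor$. The set $H$ contains $j\lfloor k/a\rfloor$ disjoint sets $K$ of size $a$, and the corresponding blocks $T_{KK}$ are conditionally independent. So~\eqref{eq:small} has probability at most $u^j$, where $u=(3d\theta/s^2)^\chi$.

\emph{Step 3.} At most $d^{2jk}$ sets $H$ have $\lfloor|H|/k\rfloor=j$. The probability of a cluster is therefore at most
\[
\min\Big\{1,\sum_{j\ge1}(d^{2k}u)^j\Big\}\le2d^{2k}u .
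\]
By~\eqref{eq:chi}, $\chi\ge\max\{1,k/2\}$, so $2d^{2k}\le(2d^4)^\chi$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
Set
\[
\theta=\left(\frac{\delta\zeta^2s^2}{180Rd^5}\right)^{2/\alpha}\le\frac14 .
\]
For $\|y\|\le R$, let $S_y=C+\A^*(y)+G$. The compression of $S_y$ to $\ker\Phi^T$ does not depend on $\omega$, and it is positive definite by Lemma~\ref{lem:vis}(b). So the Schur complement $\hat S_y$, defined by
\[
u^T\hat S_yu=\min\{x^TS_yx:\Phi^Tx=u\},
\]
equals $M_y+wI-WW^T$ for a deterministic matrix $M_y$.

Let $\omega\in\Omega$ and $\theta'=2\theta/\zeta^2$. We claim that if $S_y$ is $2\theta$-clustered, then $\hat S_y$ is $\theta'$-clustered.
\begin{itemize}
\item Suppose $u^T\hat S_yu<-\theta'\|u\|^2$. The minimizing $x$ depends linearly and injectively on $u$, and $\|u\|\ge\zeta\|x\|$ by Lemma~\ref{lem:vis}(b). So $x^TS_yx<-2\theta\|x\|^2$. Thus $\hat S_y$ has no more eigenvalues below $-\theta'$ than $S_y$ has below $-2\theta$.
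\item Suppose $x^TS_yx\le2\theta\|x\|^2$. Then $u=\Phi^Tx$ satisfies $\|u\|\ge\zeta\|x\|$ and $u^T\hat S_yu\le\theta'\|u\|^2$. Thus $\hat S_y$ has at least as many eigenvalues up to $\theta'$ as $S_y$ has up to $2\theta$.
\end{itemize}
These two counts prove the claim.

Take a $\theta$-net of the ball $\|y\|\le R$ with at most $(3R/\theta)^m$ points. If some $S_y$ is $\theta$-clustered, then $S_{\bar y}$ is $2\theta$-clustered for a point $\bar y$ of the net. Apply Lemma~\ref{lem:cluster} conditionally on $w$, and use $\chi-m\ge\alpha\chi/2$. The probability that $\omega\in\Omega$ and some $S_y$ is $\theta$-clustered is at most
\[
\left(\frac{3R}\theta\right)^m\left(\frac{12d^5\theta}{\zeta^2s^2}\right)^\chi\le\left(\frac{36Rd^5\theta^{\alpha/2}}{\zeta^2s^2}\right)^\chi\le\frac\delta5 .
\]

Now assume that $\omega\in\Omega$ and that no $S_y$ is $\theta$-clustered. At a minimizer, $S^*\succeq0$ is one of the $S_y$. So its kernel, which contains $\range X^*$, has dimension less than $k$.

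Let $U$ be an SOSP as in the statement. Then $S=\nabla F_G(UU^T)$ is one of the $S_y$, and by Lemma~\ref{lem:sosp} it has at most $\nu$ eigenvalues below $-\theta$. It therefore has fewer than $k$ eigenvalues in $[-\theta,\theta]$. If $\sigma_k(U)>0$, then $\range U$ contains a unit vector $x$ orthogonal to their eigenvectors, and
\[
\theta\le\|Sx\|\le\|SU\|/\sigma_k(U)\le\eps/(2\sigma_k(U)).
\]
So $\sigma_k(U)\le\eps/(2\theta)$ in all cases. Lemma~\ref{lem:sosp} gives the bound on the gap.
\end{proof}

\section{Proofs for Section~\ref{sec:bad}}\label{app:bad}

\begin{proof}[Proof of Theorem~\ref{thm:bad}]
The function~\eqref{eq:bad} is invariant under orthogonal changes of basis within each block. Since $W$ has $p$ columns, we may assume that its rows vanish on a set $N_i\subset B_i$ of size $p$ for each $i$, and on one index $e\in E$. Let $T_i=B_i\setminus N_i$, $E'=E\setminus\{e\}$ and $T=E'\cup\bigcup_iT_i$. Put $\lambda=1-t/2$.

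\emph{The point.} Minimize, over $X_{TT}\succeq0$, the sum of the terms of $F_G$ that involve only $X_{TT}$. This function is convex and coercive. It is linear once $(q+1)\tau(p)+qp^2$ entries, including the diagonal, are fixed. That number is at most $(2q+1)p^2\le\tau(k)$, so by~\cite{Bar,Pat} some minimizer has rank at most $k$. Write it as $U_TU_T^T$, where $U_T$ has $k$ columns.

Let row $e$ of $U$ be zero. Split $\R^k$ into orthogonal subspaces $K_1,\dots,K_q$ of dimension $p$. Choose the rows $U_{N_i}$ so that:
\begin{itemize}
\item $U_{N_i}U_{N_i}^T=\lambda I$;
\item they are orthogonal to the rows of $U_{T_i\cup E'}$;
\item the row space of $U_{B_i\cup E'}$ contains $K_i$.
\end{itemize}
This is possible because the orthogonal complement of the rows of $U_{T_i\cup E'}$ has dimension at least $k-2p\ge p$, and the projection of $K_i$ onto it has dimension at most $p$.

Let $X=UU^T$ and $S=\nabla F_G(X)$. By optimality, $S_{TT}\succeq0$ and $S_{TT}U_T=0$. The only nonzero entry of $S$ outside this block is $S_{ee}=-2\lambda$. Hence $SU=0$. Also $F_G(X)\ge1$, because $X_{ee}=0$, whereas $F_G(I)\le tn\le0.01$.

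\emph{Two estimates.} Comparing $X_{TT}$ with the identity shows that each squared term in its objective is at most $0.01$. The matrix $M=S_{TT}+W_TW_T^T$ is positive semidefinite. Its blocks are
\[
M_{T_iT_i}=2(X_{T_iT_i}-\lambda I),\qquad H:=M_{E'E'}=2(X_{E'E'}-\lambda I),\qquad M_{T_iE'}=8X_{T_iE'},
\]
and $M_{T_iT_j}=0$ for $i\ne j$. The block of $M$ on $\bigcup_iT_i$ has norm at most $1$. Positivity of $M$ therefore gives
\begin{equation}\label{eq:b1}
64\|X_{BE'}g\|^2\le g^THg\quad\text{for all }g .
\end{equation}
It also gives $X_{T_iT_i}\succeq\lambda I$ and $X_{E'E'}\succeq\lambda I$. Since $\|X_{T_iE'}\|\le0.1$, the Gram matrix of the rows of $U_{B_i\cup E'}$ is at least $\frac12I$. Their span contains $K_i$, so summing over $i$ yields
\begin{equation}\label{eq:b2}
\|U_Bz'\|^2\ge\tfrac12\|z'\|^2\quad\text{whenever }U_{E'}z'=0 .
\end{equation}

\emph{The Hessian.} Let $Z$ be any direction, and let $z^T$ be its row $e$. Column $e$ of $UZ^T+ZU^T$ is $Uz$. Dropping nonnegative terms from the Hessian gives
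\[
\tfrac12\nabla^2L_G(U)[Z,Z]\ge-2\lambda\|z\|^2+2\|U_{E'}z\|^2+8\|U_Bz\|^2 .
\]
Write $z=U_{E'}^Tg+z'$ with $U_{E'}z'=0$. The first two terms sum to
\[
g^THX_{E'E'}g-2\lambda\|z'\|^2\ge\lambda g^THg-2\|z'\|^2 .
\]
By~\eqref{eq:b1} and~\eqref{eq:b2}, the third term satisfies
\[
8\|U_Bz\|^2\ge4\|U_Bz'\|^2-8\|X_{BE'}g\|^2\ge2\|z'\|^2-\tfrac18g^THg .
\]
The total is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Let $\bar U$ be the point of Theorem~\ref{thm:bad} for the zero perturbation, and let $\bar S$ be the gradient of~\eqref{eq:bad} at $\bar U\bar U^T$. Index the old coordinates by $1$ and the new ones by $2$. With probability tending to one, $\|G\|\le3\sigma$, and so $nI+G_{22}\succ0$ for large $n$. Put
\[
\hat G=G_{11}-G_{12}(nI+G_{22})^{-1}G_{21},\qquad U=\begin{bmatrix}\bar U\\-(nI+G_{22})^{-1}G_{21}\bar U\end{bmatrix}.
\]
The matrices $G_{11}$ and $\hat G$ have fixed size and tend to zero in probability.

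Let $S=\nabla F_G(UU^T)$. The upper block of $SU$ is $\hat G\bar U$, and the lower block is zero. Moreover $S\succeq(\bar S+\hat G)\oplus0$. The penalty involves only the old coordinates, and $\bar U$ is an exact SOSP, so $\nabla^2L_G(U)\succeq-2\|\hat G\|I$. Finally, $F_G(UU^T)\ge1+\ip{\hat G}{\bar U\bar U^T}$, while $F_G(I\oplus0)=\Tr G_{11}$.
\end{proof}

\section{Proofs for Section~\ref{sec:quad}}\label{app:quad}

We use Alexandrov's theorem: a convex function on $\R^N$ has a second-order Taylor expansion at almost every point~\cite{EG}. Part (a) of the next lemma is a Gaussian version of the classical contact set argument~\cite{CC}. Part (b) will be used in the manner of Wegner's estimate~\cite{Weg}.

\begin{lemma}\label{lem:convex}
Let $v:\R^N\to\R$ be convex and $\lambda$-Lipschitz, and let $\omega\sim\mathcal N(0,s^2I)$.
\begin{enumerate}
\item[(a)] For any $K>0$, with probability at least $1-2\lambda\sqrt N/(sK)$, the function $v$ is differentiable at $\omega$ and
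\begin{equation}\label{eq:contact}
v(\omega+\xi)\le v(\omega)+\ip{\nabla v(\omega)}\xi+\tfrac K2\|\xi\|^2\quad\text{for all }\xi .
\end{equation}
\item[(b)] If $\psi$ is smooth, convex and $\lambda'$-Lipschitz, then $\E\Tr\left[\nabla^2\psi(\nabla v(\omega))\,\nabla^2v(\omega)\right]\le\lambda'\sqrt N/s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal K$ be the closed set on which~\eqref{eq:contact} holds, and put $\Theta(\omega)=\omega-\nabla v(\omega)/K$ there. For any $z$, a maximizer of $v(\omega)-\frac K2\|\omega-z\|^2$ lies in $\mathcal K$ and is mapped to $z$. So $\Theta$ is onto $\R^N$.

Take $\omega,\omega'\in\mathcal K$, with gradients $g,g'$. At the point $\omega'-(g'-g)/K$, compare the tangent lower bound from $\omega$ with the upper bound~\eqref{eq:contact} from $\omega'$. This gives
\[
v(\omega')\ge v(\omega)+\ip g{\omega'-\omega}+\|g-g'\|^2/(2K).
\]
Adding the symmetric inequality gives $\ip{g-g'}{\omega-\omega'}\ge\|g-g'\|^2/K$. Hence $\Theta$ is $1$-Lipschitz, and it does not increase Lebesgue measure.

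Let $\varphi$ be the density of $\omega$. Since $\Theta$ is onto and moves points by at most $\lambda/K$,
\[
1\le\int_{\mathcal K}\varphi\circ\Theta\le\Pr[\mathcal K]+\E\left[e^{\lambda\|\omega\|/(Ks^2)}-1\right].
\]
Put $u=\lambda\sqrt N/(sK)$. By Gaussian concentration of the norm, the expectation is at most $e^{u+u^2/2}-1$. This is at most $2u$ when $u\le\frac12$, and the claim is trivial otherwise.

(b) Convolve $v$ with a smooth, compactly supported probability kernel of width $t$. The result $v_t$ is smooth and convex, with bounded gradient and Hessian. Gaussian integration by parts gives
\[
\E\Tr\left[\nabla^2\psi(\nabla v_t)\nabla^2v_t\right]=s^{-2}\,\E\ip{\nabla\psi(\nabla v_t)}\omega\le\lambda'\sqrt N/s .
\]
The integrand on the left is nonnegative. Wherever $v$ has a second-order expansion, $\nabla v_t\to\nabla v$ and $\nabla^2v_t\to\nabla^2v$ as $t\to0$. Fatou's lemma completes the proof.
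\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:primal}]
For any $X$, write $Y=\Phi^TX\Phi$. On the convex set $\Omega'=\{|w|<0.6,\ \|W\|<0.6\}$ we have $G\succeq I$. Define there
\[
v(\omega)=-\min F_G=\max_{X\succeq0}\left\{\ip{WW^T}Y-w\Tr Y-2\Tr X-F(X)\right\}.
\]
Each function in the maximum is convex in $\omega$, with gradient $(-\Tr Y,2YW)$. Maximizers have trace at most $R$. So $v$ is convex and $2R$-Lipschitz. Extend it to $\R^N$, with the same properties, by $\inf_{\omega'\in\Omega'}\{v(\omega')+2R\|\omega-\omega'\|\}$. At points of $\Omega'$ where $v$ is differentiable,
\[
\nabla v(\omega)=(-\Tr Y^*,2Y^*W)
\]
for every minimizer $X^*$. Since $S^*$ vanishes on $\range X^*$, Lemma~\ref{lem:vis}(b) shows that $\|\Phi^Tx\|\ge\zeta\|x\|$ on that space. In particular, $Y^*$ has rank $r$.

\emph{Step 1: curvature along a singular pair.} Suppose that $v$ has a second-order expansion at $\omega\in\Omega$, and that $1\le r\le p$. Put $\varsigma=\sigma_r(2Y^*W)$, which may be zero. There are unit vectors $u\in\range Y^*$ and $f\in\R^p$ with
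\[
2Y^*Wf=\varsigma u,\qquad2W^TY^*u=\varsigma f .
\]
Write $u=\Phi^Tx$ with $x\in\range X^*$ and $\|x\|\le1/\zeta$. Let $h=u^TY^*u>0$ and $z=u^TWf$. By Cauchy--Schwarz,
\[
z=u^T(Y^*)^+Y^*Wf=\tfrac\varsigma2\,u^T(Y^*)^+u\ge\frac\varsigma{2h}.
\]

Let $\xi=(0,uf^T)$. For small $|t|$, the matrix $X^*+2t\zeta^4z\,xx^T$ is positive semidefinite. Its gap is at most $2t^2\zeta^4z^2$, because $S^*x=0$. Using it as a candidate in the maximum at $\omega+t\xi$ gives
\[
v(\omega+t\xi)\ge v(\omega)+t\varsigma+t^2(h+2\zeta^4z^2)+O(t^3).
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:curv}
\nabla^2v(\omega)[\xi,\xi]\ge2h+\zeta^4\varsigma^2/h^2\ge3\zeta^2\varsigma^{2/3}.
\end{equation}

\emph{Step 2: the singular value is not small.} For $\beta>0$ and $(g_0,g)\in\R\times\R^{d\times p}$, let
\[
\psi_\beta(g_0,g)=\Tr(g^Tg+\beta^2I_p)^{1/2}.
\]
This is the nuclear norm of $g$ stacked on $\beta I_p$. It is smooth, convex and $\sqrt p$-Lipschitz. Its gradient applies the odd function $t\mapsto t/\sqrt{t^2+\beta^2}$ to the singular values of $g$. Hence $\xi$ is a unit eigenvector of $\nabla^2\psi_\beta(\nabla v(\omega))$, with eigenvalue $\beta^2(\varsigma^2+\beta^2)^{-3/2}$. This eigenvalue is at least $1/(3\beta)$ if $\varsigma\le\beta$. In that case,
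\[
T_\beta:=\Tr\left[\nabla^2\psi_\beta(\nabla v)\nabla^2v\right]\ge\frac1{3\beta}\nabla^2v[\xi,\xi].
\]
By~\eqref{eq:curv}, we have $T_\beta\ge\frac12\zeta^2\beta^{-1/3}$ if $\beta/2<\varsigma\le\beta$. If $\varsigma=0$, the same inequality holds for all small $\beta$, because then $T_\beta\ge2h/(3\beta)$.

So $\varsigma\le\beta_0$ implies that this inequality holds for some $\beta=2^{-i}\beta_0$ with $i\ge0$. By Lemma~\ref{lem:convex}(b) and Markov's inequality, that has probability at most
\[
\sum_{i\ge0}\frac{2\sqrt{pN}}{s\zeta^2}(2^{-i}\beta_0)^{1/3}\le\frac{10\sqrt{pN}}{s\zeta^2}\beta_0^{1/3}.
\]
Choose $\beta_0\gtrsim1$ to make this $\delta/5$. Outside this event, $\sigma_r(Y^*W)\gtrsim1$. Let $V\in\R^{d\times r}$ be an orthonormal basis of $\range Y^*$. Since $\|W\|\le1$ and $\|Y^*\|\le R$, it follows that
\begin{equation}\label{eq:sv}
\sigma_r(Y^*)\gtrsim1,\qquad\sigma_r(V^TW)\gtrsim1 .
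\end{equation}

\emph{Step 3: growth in $Y$.} With $K=20R\sqrt N/(s\delta)$, inequality~\eqref{eq:contact} fails with probability at most $\delta/5$. Assume it holds. Let $X\succeq0$ have trace at most $R$, and put
\[
D=Y-Y^*,\qquad\xi=K^{-1}(-\Tr D,2DW).
\]
Then $\|\xi\|\le3R/K<0.1$, so $\omega+\xi\in\Omega'$. Using $X$ as a candidate gives $v(\omega+\xi)\ge-F_G(X)+\ip{(-\Tr Y,2YW)}\xi$. Together with~\eqref{eq:contact}, this yields
\begin{equation}\label{eq:sketch}
(\Tr D)^2+4\|DW\|_F^2\le2K\gap(X).
\end{equation}
Define
\begin{equation}\label{eq:Pi}
Q=W(V^TW)^+,\qquad\Pi=I_d-QV^T,
\end{equation}
with $\Pi=I_d$ if $r=0$. Then $V^TQ=I$ and $V^T\Pi=0$. So $\Pi^TD\Pi=\Pi^TY\Pi$ is positive semidefinite, and its Frobenius norm is at most its trace. By~\eqref{eq:sv}, the difference
\[
D-\Pi^TD\Pi=DQV^T+VQ^TD\Pi
\]
has Frobenius norm and absolute trace $\lesssim\|DW\|_F$. Therefore $\|D\|_F\lesssim|\Tr D|+\|DW\|_F$, and~\eqref{eq:sketch} gives $\|D\|_F^2\lesssim\gap(X)$.

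\emph{Step 4: growth in $X$.} Let $E$ be the spectral projector of $S^*$ for the eigenvalues at most $\frac12$. Then $EX^*E=X^*$. By convexity, $\Tr((I-E)X)\le2\ip{S^*}X\le2\gap(X)$. Hence
\[
\|X-EXE\|_F\le2\|(I-E)X\|_F\le2\sqrt{2R\gap(X)} .
\]
Lemma~\ref{lem:vis}(b) applies on $\range E$, so
\[
\zeta^2\|EXE-X^*\|_F\le\|\Phi^T(EXE-X^*)\Phi\|_F\le\|D\|_F+\|X-EXE\|_F .
\]
These bounds prove~\eqref{eq:growth}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
In this proof, $X,Y,S$ denote $X^*,Y^*,S^*$ at $\omega$, and $X_i,Y_i,S_i,G_i$ denote the corresponding matrices at $\omega_i$. For $\omega_1,\omega_2\in\mathcal G$, growth at $\omega_1$ and optimality at $\omega_2$ give
\begin{equation}\label{eq:stab}
\|X_2-X_1\|_F^2\lesssim F_{G_1}(X_2)-F_{G_1}(X_1)\le\ip{G_1-G_2}{X_2-X_1}.
\end{equation}
In particular, $\|X_2-X_1\|_F\lesssim\|\omega_2-\omega_1\|$. Let $\beta\le\frac12$, and let $\mathcal B\subset\mathcal G$ be the event in the statement. It is a Borel set, by this continuity. We show that near each of its points, $\mathcal B$ is thin in one direction.

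\emph{Step 1: the direction.} Fix $\omega\in\mathcal B$. Take $V,Q,\Pi$ as in~\eqref{eq:Pi}, and let $P=I_d-VV^T$. Define
\[
e=(1,\Xi),\qquad\Xi=\left(V-\tfrac12Q\right)\left((V^TW)^+\right)^T,
\]
with $\Xi=0$ if $r=0$. Then $\|e\|\lesssim1$, and direct computation gives
\[
I-W\Xi^T-\Xi W^T=\Pi\Pi^T=P\Pi\Pi^TP\succeq P .
\]
The last inequality holds because $P\Pi^T=P$.

\emph{Step 2: thinness.} Let $\omega_1$ and $\omega_2=\omega_1+te$, with $t>0$, be points of $\mathcal B$ within distance $\rho$ of $\omega$. We will impose finitely many upper bounds on $\rho\le1$. Each is $\gtrsim1$ and independent of $\beta$ and $\omega$. First,
\begin{equation}\label{eq:dG}
G_2-G_1=t\,\Phi(\Pi\Pi^T+H)\Phi^T,\qquad\|H\|_F\lesssim\rho ,
\end{equation}
because $W_2W_2^T-W_1W_1^T=t(\bar W\Xi^T+\Xi\bar W^T)$ with $\bar W=(W_1+W_2)/2$.

We have $\|Y_i-Y\|_F\lesssim\rho$. By~\eqref{eq:sv}, the nonzero eigenvalues of $Y,Y_1,Y_2$ are $\gtrsim1$. So for small $\rho$, all three matrices have rank $r$, and the blocks $M_i=V^TY_iV$ satisfy $\|M_i^{-1}\|\lesssim1$. The rank condition gives
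\[
PY_iP=B_iM_i^{-1}B_i^T,\qquad B_i=PY_iV,\qquad\|B_i\|\lesssim\rho .
\]
Subtract these expressions, changing one factor at a time. Each term contains a factor $B_1$ or $B_2$, so $\|P(Y_2-Y_1)P\|_F\lesssim\rho\|Y_2-Y_1\|_F$. Inserting this and~\eqref{eq:dG} into~\eqref{eq:stab} gives $\|X_2-X_1\|_F\lesssim t\rho$. Since $S_2-S_1=G_2-G_1+\A^*\A(X_2-X_1)$, for small $\rho$ we obtain
\begin{equation}\label{eq:dS}
S_2\succeq S_1+t\,\Phi P\Phi^T-\tfrac18t\zeta^2I .
\end{equation}

Let $x\in\ker X_2$ be a unit eigenvector of $S_2$ with eigenvalue at most $\beta$. For every $x'\in\range X_2$, Lemma~\ref{lem:vis}(b) applies to $x+x'$ and gives $\|\Phi^Tx+\Phi^Tx'\|\ge\zeta$. So $\|P_2\Phi^Tx\|\ge\zeta$, where $P_2$ is the orthogonal projector onto $\ker Y_2$. Also
\[
\|P_2(I-P)\|=\|P_2(Y-Y_2)Y^+\|\lesssim\rho .
\]
For small $\rho$, therefore, $\|P\Phi^Tx\|\ge\|P_2P\Phi^Tx\|\ge\zeta/2$. Now~\eqref{eq:dS} and $S_1\succeq0$ give $\beta\ge x^TS_2x\ge t\zeta^2/8$.

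We have found $\rho\gtrsim1$ with the following property. For each $\omega\in\mathcal B$, every line parallel to $e$ meets the part of $\mathcal B$ within distance $\rho$ of $\omega$ in a set of diameter $\lesssim\beta$.

\emph{Step 3: the probability.} Let $s_1=\min\{s,\rho\sqrt{\delta/(40N)}\}\gtrsim1$. Write the random vector as $\omega'+\omega''$, where the summands are independent centered Gaussians with covariances $(s^2-s_1^2)I$ and $s_1^2I$. By Markov's inequality, $\Pr[\|\omega''\|>\rho/2]\le\delta/10$.

Condition on $\omega'$. If the part of $\mathcal B$ within distance $\rho/2$ of $\omega'$ is not empty, it lies within distance $\rho$ of any one of its points. By Step 2 and Fubini's theorem, its conditional probability is $\lesssim\beta/s_1$. Hence $\Pr[\mathcal B]\le\delta/10+\kappa^{O(1)}\beta$, which is at most $\delta/5$ for a suitable $\beta\gtrsim1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pl}]
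Let $X=UU^T$ and $g=\gap(X)$. By Lemma~\ref{lem:vis}(a), $\Tr X\le R$, so $\|X-X^*\|_F^2\le g/\beta$. Let $V\in\R^{n\times r}$ be an orthonormal basis of $\range X^*$, and let $P=I-VV^T$. Then
\[
\beta\|PU\|_F^2\le\ip{S^*}X\le g .
\]
Put $M=V^TXV$ and $M_*=V^TX^*V\succeq\beta I$. Since $r\le k$, we can write $V^TU=M^{1/2}O$ with $OO^T=I_r$. The matrix $U_*=VM_*^{1/2}O$ satisfies $U_*U_*^T=X^*$. The difference $H=M^{1/2}-M_*^{1/2}$ solves $M^{1/2}H+HM_*^{1/2}=M-M_*$, so $\|H\|_F^2\le\|M-M_*\|_F^2/\beta\le g/\beta^2$. Thus $Z=U-U_*$ satisfies
\[
\|Z\|_F^2=\|PU\|_F^2+\|H\|_F^2\le2g/\beta^2 .
\]
Let $S=\nabla F_G(X)$. Since $S^*\succeq0$, we have $S\succeq-\|X-X^*\|_FI$. Convexity and the identity $X-X^*=UZ^T+ZU^T-ZZ^T$ give
\[
g\le\ip{\nabla L_G(U)}Z-\ip S{ZZ^T}\le\frac{\sqrt{2g}}\beta\|\nabla L_G(U)\|_F+\frac{2g^{3/2}}{\beta^{5/2}} .
\]
The last term is at most $g/2$, because $g\le\beta^5/16$. Rearranging proves the claim.
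\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work under~\eqref{eq:norm}. With probability at least $1-\delta$, we have $\omega\in\mathcal G$ and the event of Lemma~\ref{lem:dual} does not occur. Then (a) holds. By interlacing and~\eqref{eq:sv}, $\sigma_r(X^*)\ge\sigma_r(Y^*)\gtrsim1$ if $r\ge1$. So the hypotheses of Lemma~\ref{lem:pl} hold with $\beta=\kappa^{-c'}$, for an absolute constant $c'$.

If $c$ is large enough and $\eps,\eta\le\kappa^{-c/\alpha}$, Theorem~\ref{thm:near} gives $\gap(UU^T)\le\beta^5/16$. The same bound holds at every point with a lower value. Lemma~\ref{lem:pl} and~\eqref{eq:growth} now give (b) and (c). Undoing the normalization produces the stated factors of $\sigma$ and $\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dense}]
The law of $G$ depends on the cost only through the given bound $\Delta$, so we may draw $G$ independently of $G_0$. Apply Theorem~\ref{thm:main} conditionally on $G_0$. Statements (a)--(c) hold for the cost $C+G_0+G$ with probability at least $1-2\delta$.

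For a fixed $G$, the total variation distance between $G_0+G$ and $G_0$ is at most $\|G\|_F/(2\sigma_G)$. On $\Omega$, this is at most $3\sigma\sqrt n/(2\sigma_G)=\delta/2$. The distance between the unconditional laws is therefore at most $\delta/2+\delta/5<\delta$. Since (a)--(c) are properties of the total cost matrix, they transfer to $C+G_0$.
\end{proof}

\section{Proofs for Section~\ref{sec:gd}}\label{app:gd}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Work under~\eqref{eq:norm}, where both thresholds equal $\eps_0=\kappa^{-c/\alpha}$. By~\eqref{eq:der}, on the ball $\|U\|_F\le2\sqrt R$ the Hessian of $L_G$ has norm at most $2(\|C\|+3+4R)+16R\le\Lambda$. It is also $\rho$-Lipschitz there, for some $\rho=O(\sqrt R)$ with $\rho\ge1$.

Use gradient steps of size $1/\Lambda$. Use curvature steps of length $\eps_0/(2\rho)$, along a unit direction of curvature at most $-\eps_0/2$, with the sign that makes the slope nonpositive.

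If $L_G(U)\le0$, then $\|U\|_F^2\le\Delta\le R$. Since $\nabla L_G(0)=0$, a gradient step has length at most $\|U\|_F$. So steps of both kinds stay in the ball. A gradient step lowers $L_G$ by at least $\|\nabla L_G\|_F^2/(2\Lambda)$, and a curvature step lowers it by at least $\eps_0^3/(24\rho^2)$. By induction, $L_G\le0$ throughout.

The total decrease is at most $\Delta$, so an $(\eps_0,\eps_0)$-SOSP is reached within $\Lambda\kappa^{O(1/\alpha)}$ steps. Its gap is at most $1$. By Theorem~\ref{thm:main}(c), every later gradient step multiplies the gap by at most $1-1/(2\Lambda\kappa^c)$.
\end{proof}

\end{document}
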